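# The Price of Linearity in Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a predictor determines who receives a benefit, people alter their features to raise their scores, and some can do so more cheaply than others. The standard theory of this problem assumes quadratic manipulation costs and optimizes over linear rules. How much accuracy this restriction gives up has remained open. We answer the question for $d$ well-conditioned features and independent Gamma-distributed gaming abilities. Our main finding is that the worst-case ratio between the excess errors of the best linear rule and the best measurable rule is of order $d$. This is tight up to constants for logistic and similar features, and up to a factor $\log d$ for Gaussian features. For sparse signals, we also determine the optimal error over all measurable rules, including its leading constant. A linear rule with one added hinge attains it. The hinge makes a high score conditional on costly manipulation of features that the prediction does not need.

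## 1 Introduction

Lenders, insurers, and social programs score individuals using features that those individuals can alter. A borrower may change her phone usage before applying for a loan, and a household may change which assets it displays. If everyone manipulated by the same known amount, the decision maker could subtract that amount and lose nothing. The difficulty is that *gaming ability* varies across people and across features. A high report may then come from a strong applicant or from a skilled manipulator.

Frankel and Kartik (2022) formalize this difficulty for one feature. An agent has a private true value and a private gaming ability, and pays a quadratic cost to misreport. The decision maker commits to a rule and incurs squared error. Ball (2025) and Björkegren, Blumenstock, and Knight (2020) study versions with many features.

These analyses optimize over *linear* rules, which keep best responses tractable. Björkegren et al. (2020, Section 5.2) discuss nonlinear rules as an extension. Without the restriction, the decision maker faces a screening problem with a $2d$-dimensional type. A general rule can be discontinuous, can reject some reports, and can induce arbitrarily large jumps in behavior. It is not clear in advance that such a rule must incur any excess error at all. We therefore ask:

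> *How much more accurate can an arbitrary rule be than the best linear rule, and what does an optimal rule look like?*

### 1.1 Our contributions

We call the worst-case ratio between the two optimal excess errors the *price of linearity*. We show that it grows linearly with the number of manipulable features.

**Theoretical results.** First, we prove a lower bound on the error of every measurable rule (Theorem 1). It implies that a linear rule is within a factor $O(d)$ of optimal for logistic features, and within $O(d\log d)$ for Gaussian features. These factors are uniform over the signal and the mean gaming abilities. Next, we show that one hinge can lower the error by a factor $\Omega(d)$ (Theorem 2 and Corollary 1). Finally, for sparse signals, we find the optimal error up to a factor $1+o(1)$ and show that hinge rules attain it (Theorem 3). To our knowledge, these are the first guarantees relative to unrestricted rules in the multi-feature model.

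**Techniques.** The lower bounds assume no smoothness or monotonicity of the rule, and no moment bound on manipulation. They combine two consequences of best responses. An accurate rule must leave the predictive features nearly unmanipulated (Lemma B.1). A rule that does so must give higher scores to agents whose abilities are all proportionally higher (Lemma B.2).

**Policy implications.** A feature can be valuable even when it is manipulable and independent of the outcome. This gain in accuracy is paid for by additional manipulation (Section 4).

### 1.2 Related work

**Strategic classification.** Hardt et al. (2016) introduced the framework in which agents modify their features at a cost, and Shavit et al. (2020) study linear regression with quadratic costs. Hu et al. (2019) and Milli et al. (2019) examine unequal costs and the burden that robust rules place on agents. Kaur et al. (2026) study feature selection and ridge regularization when all agents share one cost matrix. We use their description of the optimal coefficients to tune our rule (Remark 1).

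**Scoring with unequal abilities.** Frankel and Kartik (2019) identify how variation in gaming ability confounds true values. The works closest to ours are Frankel and Kartik (2022), Ball (2025), and Björkegren et al. (2020). Formula (2) below is the linear objective of this literature, specialized to our type distribution. Those papers allow dependence within the type, which our main theorems do not. The recent preprint *Capping Untrusted Evidence* derives nonlinear scores in a different model, with one trusted signal, one manipulable signal, and some agents who manipulate at no cost.

**Screening.** Wasteful activity is a classical screening device (Nichols and Zeckhauser, 1982), and burned money can offset an incentive to exaggerate (Austen-Smith and Banks, 2000). Armstrong (1999) uses averaging over many independent dimensions to obtain nearly optimal tariffs. Our upper bound combines these ideas. Our lower bounds start from the convexity of indirect utility (Rochet, 1987). Dütting et al. (2019) ask the analogous approximation question for linear contracts.

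## 2 Model and Preliminaries

An agent has a type $\omega=(X,\gamma)$, consisting of true features $X\in\mathbb R^d$ and gaming abilities $\gamma\in(0,\infty)^d$. The outcome $Y$ has finite variance and satisfies $\mathbb E[Y\mid\omega]=\theta^\top X$. The decision maker knows $\theta$ and the distribution of types.

We assume that $X$ is centered, has finite fourth moments, and has covariance $\Sigma$ and density $e^{-W}$. Here $W$ is twice continuously differentiable, and for some $\chi\ge1$,
$$
\nabla^2W\preceq\chi I,\qquad \Sigma\preceq\chi I .
$$
Define $\Lambda:=1+\mathbb E\|\nabla W(X)\|_\infty$. Independent standard logistic features satisfy the assumptions with $\Lambda\le2$. Gaussian features with $\chi^{-1}I\preceq\Sigma\preceq\chi I$ satisfy them with $\Lambda\le1+\sqrt{2\chi\log(2d)}$.

The abilities are $\gamma_j=\kappa_j\xi_j$, where the means $\kappa_j>0$ are arbitrary. The $\xi_j$ are independent of each other and of $X$. Each is Gamma distributed with shape and rate $\alpha>0$, so it has mean $1$ and variance $1/\alpha$. We write $\Gamma=\operatorname{diag}(\gamma)$ and $K=\operatorname{diag}(\kappa)$. Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,\chi)$.

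**Agent's best response model.** The decision maker publishes a Borel function $f:\mathbb R^d\to\mathbb R\cup\{-\infty\}$, where the value $-\infty$ rejects a report. The agent reports
$$
x^*(\omega)\in\operatorname*{arg\,max}_{x\in\mathbb R^d}\Big\{f(x)-\tfrac12(x-X)^\top\Gamma^{-1}(x-X)\Big\}. \tag{1}
$$
A *rule* is a function $f$ for which this maximum is finite and attained for every type, together with a Borel choice of $x^*$. We denote the agent's displacement and the prediction error by
$$
D(\omega):=x^*(\omega)-X,\qquad e(\omega):=f(x^*(\omega))-\theta^\top X .
$$

**Decision maker's objective.** The *excess strategic MSE* of a rule is
$$
\mathcal R(f):=\mathbb E[(f(x^*)-Y)^2]-\mathbb E[(\theta^\top X-Y)^2]=\mathbb E[e^2].
$$
Let $\mathrm{OPT}$ be its infimum over all rules.

### 2.1 Rule classes: Linear rules and hinge rules

**Linear rules.** For $f(x)=\beta^\top x+b$, the best response is $X+\Gamma\beta$. The best intercept is $b=-\beta^\top K\beta$, which gives
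$$
\mathrm{OPT}_{\rm lin}=\min_{\beta\in\mathbb R^d}\Big\{(\beta-\theta)^\top\Sigma(\beta-\theta)+\frac1\alpha\sum_j\kappa_j^2\beta_j^4\Big\}. \tag{2}
$$

**Hinge rules.** A hinge rule has the form
$$
f(x)=\beta^\top x+b-M(\ell-a^\top x)_+,\qquad M\ge0 .
$$
It is the minimum of two affine functions. Let $\mathrm{OPT}_{\rm hinge}$ be the infimum of $\mathcal R$ over these rules. Then $\mathrm{OPT}\le\mathrm{OPT}_{\rm hinge}\le\mathrm{OPT}_{\rm lin}$.

## 3 Theoretical Results

Section 3.1 bounds the error of every rule from below. Section 3.2 constructs a hinge rule and derives the price of linearity. Section 3.3 shows that this rule is asymptotically optimal for sparse signals. Complete proofs are in the appendices.

### 3.1 Lower bound for arbitrary rules

For each feature, define
$$
m_j:=\min\{|\theta_j|,\ \kappa_j\theta_j^2\}.
$$
Up to constants, the first term is the error a linear rule incurs by dropping feature $j$. The second is the error it incurs by keeping the feature. We order the features so that $m_1\ge\dots\ge m_d$.

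**Theorem 1 (Lower bound for arbitrary rules).** *For every rule $f$ and every $k\in[d]$,*
$$
m_k^2\le C\Big(\Lambda^2+\frac d{k^2}+\sqrt{\frac dk}\Big)\mathcal R(f). \tag{3}
$$
*Consequently, $\mathrm{OPT}_{\rm lin}\le C\Lambda^2d\cdot\mathrm{OPT}$. This guarantee is achieved by the linear rule with $\beta_j=\theta_j\mathbf 1\{\kappa_j|\theta_j|\le1\}$.*

*Proof sketch.* Suppose an agent moves a predictive feature far. Then agents who start closer to her report and have lower ability make the same report. The rule cannot score all of them correctly, so accuracy forces small displacements of the predictive features.

Now multiply all of an agent's abilities by $1+\varepsilon$. When those displacements are small, convexity of her indirect utility forces her score to rise in proportion to $\varepsilon$. For $\varepsilon$ of order $d^{-1/2}$, the perturbed agent is still typical of the population. The rise in her score therefore counts as error. ∎

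### 3.2 Upper bound for hinge rules

We next show that features omitted from a linear prediction can be used to protect the retained ones.

**Theorem 2 (Upper bound for hinge rules).** *Let $\beta$ be supported on $\mathsf S\subseteq[d]$, and suppose $N:=\alpha(d-|\mathsf S|)>2$. Then*
$$
\mathrm{OPT}_{\rm hinge}\le
\underbrace{(\beta-\theta)^\top\Sigma(\beta-\theta)}_{\text{approximation error}}
+\underbrace{\frac{N+2}{(N-1)(N-2)}}_{\text{averaging factor}}\,
\underbrace{\Big[(\beta^\top K\beta)^2+\frac1\alpha\sum_j\kappa_j^2\beta_j^4\Big]}_{\text{mean squared score inflation}} .
$$

*Proof sketch.* Let $n=d-|\mathsf S|$ and $s(x)=\sum_{j\notin\mathsf S}x_j/\sqrt{\kappa_j}$. For large $\rho$ and $M$, use
$$
f(x)=\beta^\top x-M\big(\beta^\top x+n\rho^2-\rho\,s(x)\big)_+ . \tag{4}
$$
To collect the score $\beta^\top x$, an agent must raise $s(x)$ to $n\rho+\beta^\top x/\rho$. One more unit of score then costs her about $n/T$, where $T=\sum_{j\notin\mathsf S}\xi_j$. Her net incentive to inflate $\beta^\top x$ is $1-n/T$, which is of order $n^{-1/2}$. ∎

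Together, the two theorems give our main result.

**Corollary 1 (Price of linearity).** *For every $d$ and every feature distribution as in Section 2,*
$$
c\,d\ \le\ \sup_{\theta\ne0,\ \kappa}\frac{\mathrm{OPT}_{\rm lin}}{\mathrm{OPT}}\ \le\ C\Lambda^2d .
$$
*In particular, the price is $\Theta(d)$ for logistic features. For Gaussian features it lies between $\Omega(d)$ and $O(d\log(2d))$.*

**Example 1 (One predictive feature).** Let $\theta=(1,0,\dots,0)$ and $\kappa_j=1$ for all $j$. Every linear rule has error at least $c$. The rule (4) with $\beta=\theta$, $\rho=1$, and large $M$ has error $O(1/d)$. A typical agent moves each omitted feature by $O(1)$, which is the amount by which she moves the first feature under the linear rule $\beta=\theta$.

**Remark 1.** Since $\sum_j\kappa_j^2\beta_j^4\le(\beta^\top K\beta)^2$, the bound in Theorem 2 is at most the approximation error plus a multiple of $(\beta^\top K\beta)^2$. Kaur et al. (2026) show that on a fixed support, such an objective is minimized by $\beta_{\mathsf S}=(\Sigma_{\mathsf{SS}}+\lambda K_{\mathsf{SS}})^{-1}(\Sigma\theta)_{\mathsf S}$ for some $\lambda\ge0$. Given $\mathsf S$, one can therefore tune $\beta$ by a scalar search.

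The upper bound in Corollary 1 requires abilities that vary separately across features.

**Example 2 (Common ability).** Suppose instead that $\gamma_j=\kappa_jG$ for one nonconstant $G>0$ that has finite variance and is independent of $X$. If $d\ge2$ and $\theta\neq0$, then $\mathrm{OPT}=0<\mathrm{OPT}_{\rm lin}$.

### 3.3 The optimal error for sparse signals

**When is one hinge enough?** For sparse signals, no rule improves on (4) to first order.

**Theorem 3 (Optimal error for sparse signals).** *Consider a sequence of instances with $d\to\infty$ and $(\alpha,\chi)$ fixed. Suppose $\theta$ has $k\ge1$ nonzero entries, the smallest of which has magnitude $\theta_{\min}$. Assume that $k=o(d)$ and*
$$
k\|K\theta\|_2+\frac{\sqrt k\;\theta^\top K\theta}{\theta_{\min}}=o(\sqrt d). \tag{5}
$$
*Then $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm hinge}$ both equal*
$$
\frac{1+o(1)}{\alpha d}\Big[(\theta^\top K\theta)^2+\frac1\alpha\sum_j\kappa_j^2\theta_j^4\Big].
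$$

Condition (5) holds whenever the nonzero coefficients and their mean abilities are fixed. It also holds for $k=o(\sqrt d)$ coefficients of order $k^{-1/2}$ with bounded mean abilities.

The formula has the form of a Cramér–Rao bound. The bracket equals $\mathbb E[(\theta^\top\Gamma\theta)^2]$, where $\theta^\top\Gamma\theta$ is the unavoidable sensitivity of the score to a common rescaling of abilities. The denominator $\alpha d$ is the Fisher information of the abilities about that scale.

*Proof sketch.* Compare two agents who have the same features and the same ratios between abilities, but independent overall scales. Lemmas B.1 and B.2 show that their locally averaged errors differ by at least about $\theta^\top\Gamma\theta$ times the difference in scale. The scale has variance $1/(\alpha d)$. ∎

## 4 Policy Implications for Nonlinear Scoring

**With few manipulable features, linear rules lose a bounded factor.** For fixed $d$, $\alpha$, and $\chi$, the guarantee of Theorem 1 is uniform in the signal and in how cheap manipulation is on average. This includes the one-feature setting of Frankel and Kartik (2022), under our type distribution.

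**Features that predict nothing can improve accuracy.** By (2), an independent feature with $\theta_j=0$ is worthless to a linear rule. By Theorem 3, doubling the number of such features asymptotically halves the optimal error. Excluding a feature from the prediction and ceasing to collect it are therefore separate decisions.

**Agents pay for the gain.** In Example 1, a typical agent incurs a manipulation cost of order $d$, and an agent who reports truthfully receives a very low score. An objective that counts only prediction error favors this rule. A decision maker who wants to avoid it should include agents' costs in the objective or restrict the rule class.

## 5 Discussion

We determined the order of the price of linearity and the optimal error for sparse signals. The lower bounds cover all measurable rules, while the matching upper bounds need only one hinge.

Several questions remain. For Gaussian features, our bounds on the price differ by a factor $\log d$. For dense signals, we do not determine the order of $\mathrm{OPT}$ on each instance. Our theorems assume independent Gamma abilities, and Example 2 shows that dependence can change the answer. Finally, it would be useful to know the best accuracy available under a budget on agents' manipulation costs.

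## A Theoretical Details and Proofs for Section 2

The facts in this appendix are standard. We include proofs for completeness.

### A.1 Perturbations of the type distribution

**Lemma A.1 (Change of measure).**

1. *For every $v\in\mathbb R^d$, we have $\mathbb E[(v^\top\nabla W(X))^2]\le\chi\|v\|_2^2$ and $v^\top\Sigma v\ge\|v\|_2^2/\chi$.*
2. *Let $w(\gamma)$ be Borel with $\|w(\gamma)\|_2\le1$, and let $0\le\varepsilon\le1/(2\sqrt d)$. For every Borel $g\ge0$,*
$$
\mathbb E\,g\big(X+w(\gamma),(1+\varepsilon)\gamma\big)\le C\big(\mathbb E\,g(X,\gamma)^2\big)^{1/2}.
$$

*Proof.* For fixed $w$, the likelihood ratio of $X+w$ with respect to $X$ is $L_w(y)=e^{W(y)-W(y-w)}$. The Hessian bound gives $W(y)-2W(y-w)+W(y-2w)\le\chi\|w\|_2^2$. Hence
$$
\mathbb E[L_w(X)^2]\le e^{\chi\|w\|_2^2}\int e^{-W(y-2w)}dy=e^{\chi\|w\|_2^2}.
$$
Thus $\mathbb E[(L_{tv}-1)^2]\le e^{\chi t^2\|v\|_2^2}-1$. Dividing by $t^2$ and applying Fatou's lemma as $t\to0$ gives the first inequality of part 1. For the second, apply Cauchy–Schwarz to $\mathbb E[(v^\top X)(L_{tv}-1)]=t\|v\|_2^2$ and let $t\to0$.

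For part 2, the likelihood ratio of $(1+\varepsilon)\xi_j$ with respect to $\xi_j$ is $(1+\varepsilon)^{-\alpha}e^{\alpha\varepsilon\xi_j/(1+\varepsilon)}$. Its second moment is $(1-\varepsilon^2)^{-\alpha}$. Integrating first over $X$, the joint likelihood ratio has second moment at most $e^\chi(1-\varepsilon^2)^{-\alpha d}\le e^{\chi+\alpha/3}$. Cauchy–Schwarz completes the proof. ∎

### A.2 Best responses

For $j\in[d]$ and $s\in(0,1/2]$, let $\Phi_{j,s}(\omega)$ be the type obtained from $\omega$ by the replacement
$$
(X_j,\gamma_j)\ \longmapsto\ \big(X_j+sD_j(\omega),\ (1-s)\gamma_j\big).
$$
We write $d\omega$ for Lebesgue measure in the coordinates $(X,\log\gamma)$.

**Lemma A.2 (Pooling).** *For every rule:*

1. *Almost every type has a unique best response.*
2. *If $\omega$ has a unique best response, then $x^*(\Phi_{j,s}(\omega))=x^*(\omega)$.*
3. *For every Borel $g\ge0$, we have $\int g(\Phi_{j,s}(\omega))\,d\omega\le2\int g(\omega)\,d\omega$.*

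*Proof.* For fixed $\gamma$, the function
$$
X\mapsto\sup_x\{f(x)+X^\top\Gamma^{-1}x-\tfrac12x^\top\Gamma^{-1}x\}
$$
is finite and convex. Every best response $x$ gives a subgradient $\Gamma^{-1}x$. A finite convex function is differentiable almost everywhere, which proves part 1.

For part 2, the cost of a report $y$ to $\Phi_{j,s}(\omega)$ minus its cost to $\omega$ equals
$$
\frac{s\,(y_j-x_j^*(\omega))^2}{2(1-s)\gamma_j}-\frac{sD_j(\omega)^2}{2\gamma_j}.
$$
This difference is minimized at $y=x^*(\omega)$. So $x^*(\omega)$ remains the unique best response.

For part 3, fix $\gamma$ and all coordinates of $X$ except $X_j$. Subgradients are monotone, so $x_j^*$ is nondecreasing in $X_j$. The map $X_j\mapsto(1-s)X_j+sx_j^*$ therefore multiplies distances by at least $1/2$. The preimage of any Borel set thus has at most twice its measure. The remaining part of $\Phi_{j,s}$ translates $\log\gamma_j$ by a constant, and Fubini's theorem gives the claim. ∎

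## B Theoretical Details and Proofs for Section 3

### B.1 Accuracy limits the displacement of predictive features

For $J\subseteq[d]$, define $Q_J(\omega):=\sum_{j\in J}|\theta_jD_j(\omega)|$.

**Lemma B.1 (Displacement bound).** *Let $\tau>0$ and $L\ge1$. Let $J$ be nonempty, with $|\theta_j|\ge L\tau$ for all $j\in J$. Then every rule satisfies*
$$
\mathbb P(Q_J>8\tau|J|)\le\mathbb P\Big(\max_{j\in J}|\partial_jW(X)|>L\Big)+\frac{C\,\mathcal R(f)}{\tau^2}.
$$

*Proof.* Write $a_j=|\theta_jD_j|$ and $Q=Q_J$, and let $p$ be the density of $\omega$ with respect to $d\omega$. Let $E$ be the set of types satisfying
$$
Q>8\tau|J|,\qquad\max_{j\in J}|\partial_jW(X)|\le L,\qquad|e|<\tau/2,
$$
with a null set removed so that best responses on $E$ are unique. By Markov's inequality, it suffices to show that $\mathbb P(E)\le C\,\mathbb P(|e|\ge\tau/2)$.

Fix $\omega\in E$. Call a pair $(j,s)$ *admissible* if $j\in J$, $a_j\ge4\tau$, and $sa_j\in[\tau,2\tau]$. Such a pair has $s\le1/2$. The indices with $a_j\ge4\tau$ contribute at least half of $Q$, so
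$$
\sum_{j\in J}\int_0^{1/2}\frac{a_j}{Q}\,\mathbf 1\{(j,s)\text{ admissible}\}\,\frac{ds}s\ \ge\ \frac{\log2}2 . \tag{6}
$$

For an admissible pair, let $\omega'=\Phi_{j,s}(\omega)$. By Lemma A.2, $\omega'$ makes the same report as $\omega$. We record three properties of $\omega'$.

- *It has a large error.* The score is unchanged, while $\theta^\top X$ changes by $sa_j\ge\tau$ in absolute value. Hence $|e(\omega')|\ge\tau/2$.
- *It has a similar displacement.* We have $a_j(\omega')=(1-s)a_j$, and the other $a_i$ are unchanged. Hence $sa_j(\omega')\in[\tau/2,2\tau]$ and $a_j/Q\le2a_j(\omega')/Q(\omega')$.
- *It has a comparable density.* The coordinate $X_j$ moves by at most $2\tau/|\theta_j|\le2/L$, so $W$ increases by at most $2+2\chi$. The density of $z=\log\gamma_j$ is proportional to $\exp(\alpha z-\alpha e^z/\kappa_j)$, so it is multiplied by at least $2^{-\alpha}$. Hence $p(\omega)\le C_0\,p(\omega')$, where $C_0=2^\alpha e^{2+2\chi}$.

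Define
$$
g_{j,s}:=p\cdot\frac{a_j}Q\cdot\mathbf 1\{sa_j\in[\tau/2,2\tau]\}\cdot\mathbf 1\{|e|\ge\tau/2\},
$$
with value $0$ where $Q=0$. The three properties and (6) give, for every $\omega\in E$,
$$
\frac{\log2}2\,p(\omega)\le2C_0\sum_{j\in J}\int_0^{1/2}g_{j,s}(\Phi_{j,s}(\omega))\,\frac{ds}s .
$$
We also have, pointwise,
$$
\sum_{j\in J}\int_0^{1/2}g_{j,s}\,\frac{ds}s\le(\log4)\,p\,\mathbf 1\{|e|\ge\tau/2\}.
$$
Integrate the first inequality over $E$, apply Lemma A.2(3) for each $(j,s)$, and use the second. This gives $\mathbb P(E)\le16C_0\,\mathbb P(|e|\ge\tau/2)$. ∎

### B.2 Scores rise with the scale of abilities

**Lemma B.2 (Scale inequality).** *Fix a rule, a type $(X,\gamma)$, a vector $u\in\mathbb R^d$, and $\varepsilon,\eta>0$. Let $v=\Gamma u$ and $z(\omega)=e(\omega)-u^\top D(\omega)$. Define*
$$
\omega_t=(X+tv,\ \gamma),\qquad\omega_t'=\big(X+(t-\varepsilon)v,\ (1+\varepsilon)\gamma\big).
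$$
*Then*
$$
\frac1\eta\int_0^\eta\big[e(\omega_t')-e(\omega_t)\big]dt\ \ge\ \varepsilon\Big[\theta^\top v+\Big(1+\frac\varepsilon\eta\Big)(\theta-u)^\top v+\frac{z(\omega_\eta)-z(\omega_0')}\eta\Big]. \tag{7}
$$

*Proof.* For $t\in\mathbb R$ and $\lambda>0$, let
$$
F(t,\lambda)=\sup_x\Big\{\lambda f(x)+t\,u^\top x+X^\top\Gamma^{-1}x-\tfrac12x^\top\Gamma^{-1}x\Big\}.
$$
Multiplying the objective in (1) by $\lambda$ shows that the supremum is attained by the best response $x^*$ of the type $(X+tv,\lambda\gamma)$. Thus $F$ is finite and convex, and $(u^\top x^*,f(x^*))$ is a subgradient at $(t,\lambda)$. Subgradients of $F$ are locally bounded, so all integrals below exist.

Put $q=f(x^*)-u^\top x^*$ and $\Delta(t)=[F(t-\varepsilon,1+\varepsilon)-F(t,1)]/\varepsilon$. The subgradient inequalities at these two points give
$$
q(\omega_t)\le\Delta(t)\le q(\omega_t'). \tag{8}
$$
In particular,
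$$
f(x^*(\omega_t'))-f(x^*(\omega_t))\ge u^\top x^*(\omega_t')-u^\top x^*(\omega_t).
$$
A convex function of one variable is the integral of its subgradients. So the integral of the right side over $[0,\eta]$ equals $\varepsilon[\Delta(\eta)-\Delta(0)]$. Applying (8) at both endpoints,
$$
\int_0^\eta\big[f(x^*(\omega_t'))-f(x^*(\omega_t))\big]dt\ge\varepsilon\big[q(\omega_\eta)-q(\omega_0')\big].
$$
The integrand equals $e(\omega_t')-e(\omega_t)-\varepsilon\,\theta^\top v$. At a type with true features $\tilde X$, we have $q=(\theta-u)^\top\tilde X+z$. Therefore
$$
q(\omega_\eta)-q(\omega_0')=(\eta+\varepsilon)(\theta-u)^\top v+z(\omega_\eta)-z(\omega_0').
$$
Substituting and dividing by $\eta$ gives (7). ∎

### B.3 Proof of Theorem 1

We may assume that $\mathcal R(f)<\infty$. Fix any $r>0$ with $r^2\ge\mathcal R(f)$. It suffices to prove (3) with $r^2$ in place of $\mathcal R(f)$.

Let $J=[k]$, $m=m_k$, and $p_0=\frac12\mathbb E\min\{\xi_1,1\}$. Let $A\ge8/p_0$ be a constant, depending only on $(\alpha,\chi)$, that we choose below. If $m<A^2\Lambda r$, then (3) holds. So assume $m\ge A^2\Lambda r$. Lemma B.1 with $\tau=Ar$ and $L=A\Lambda$, together with Markov's inequality, gives
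$$
\mathbb P\big(Q_J>8Akr\ \text{ or }\ |e|>Ar\big)\le C/A . \tag{9}
$$

**Choice of perturbation.** Set
$$
\sigma=\min\Big\{1,\frac{p_0m}{64A\sqrt k\,r}\Big\},\qquad\eta=\frac1{\sigma\sqrt k},\qquad\varepsilon=\frac1{2\sqrt d}.
$$
Draw a random type $(X,\gamma)$. Let $v_j=\sigma m\min\{\xi_j,1\}/\theta_j$ for $j\in J$, let $v_j=0$ otherwise, and let $u=\Gamma^{-1}v$.

For $j\in J$, we have $m\le\kappa_j\theta_j^2$, and so $u_j/\theta_j\in[0,\sigma]$. It follows that $(\theta-u)^\top v\ge0$ and $|z|\le|e|+\sigma Q_J$.

We also have $m\le|\theta_j|$ for $j\in J$, and so $\eta\|v\|_2\le1$. Since $\varepsilon\le\eta$, Lemma A.1(2) applies to both $\omega_t$ and $\omega_t'$ for every $t\in[0,\eta]$.

**Three events.**

1. The variable $k^{-1}\sum_{j\in J}\min\{\xi_j,1\}$ lies in $[0,1]$ and has mean $2p_0$. Hence $\theta^\top v\ge\sigma p_0mk$ with probability at least $p_0$.
2. By Lemma A.1(2), $\mathbb E|e(\omega_t)|$ and $\mathbb E|e(\omega_t')|$ are at most $Cr$. Hence the left side of (7) is at most $Ar$, except with probability $C/A$.
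3. By (9) and Lemma A.1(2), both $|z(\omega_\eta)|$ and $|z(\omega_0')|$ are at most $Ar+8\sigma Akr$, except with probability $C/\sqrt A$.

The constants here do not depend on $A$. Choose $A$ so that the two exceptional probabilities sum to less than $p_0$. Then some type satisfies all three events. For that type, (7) gives
$$
Ar\ \ge\ \frac\sigma{2\sqrt d}\Big[p_0mk-2A\sqrt k\,r-16\sigma Ak^{3/2}r\Big].
$$
Each subtracted term is at most $p_0mk/4$. For the first, this follows from $m\ge A^2r\ge8Ar/p_0$. For the second, it follows from the definition of $\sigma$. Hence
$$
\sigma p_0mk\le4A\sqrt d\,r .
$$
If $\sigma=1$, this gives $m^2\le Cr^2d/k^2$. Otherwise it gives $m^2\le Cr^2\sqrt{d/k}$. This proves (3).

**Comparison with a linear rule.** By (2), the rule with $\beta_j=\theta_j\mathbf 1\{\kappa_j|\theta_j|\le1\}$ has error at most $\max\{\chi,1/\alpha\}\sum_km_k^2$. Now sum (3) over $k$, using $\sum_kd/k^2\le2d$ and $\sum_{k\le d}\sqrt{d/k}\le2d$. The error of this linear rule is then at most $C\Lambda^2d\,\mathcal R(f)$ for every rule $f$. ∎

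### B.4 Proof of Theorem 2

Let $n=d-|\mathsf S|$. Define $\nu_j=\kappa_j^{-1/2}$ for $j\notin\mathsf S$ and $\nu_j=0$ for $j\in\mathsf S$. For $\rho,M\ge1$, put $a=\rho\nu-\beta$. The rule (4) is then $f(x)=\beta^\top x-M(n\rho^2-a^\top x)_+$.

Let $V=\beta^\top\Gamma\beta$ and $T=\sum_{j\notin\mathsf S}\xi_j$. The variables $X$, $V$, and $T$ are independent. Since $\beta$ and $\nu$ have disjoint supports, $a^\top\Gamma\beta=-V$ and $a^\top\Gamma a=\rho^2T+V$.

**Best response.** Define
$$
B=n\rho^2-a^\top X+V,\qquad\mu_0=\frac B{\rho^2T+V},
$$
and let $\mu$ be the projection of $\mu_0$ onto $[0,M]$. At the point $x=X+\Gamma(\beta+\mu a)$,
$$
n\rho^2-a^\top x=(\mu_0-\mu)(\rho^2T+V).
$$
This quantity is positive only if $\mu=M$, and negative only if $\mu=0$. Thus $\beta+\mu a=\Gamma^{-1}(x-X)$ is a supergradient of $f$ at $x$. The agent's objective is strictly concave, so $x$ is her unique best response. Her error is
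$$
e=(\beta-\theta)^\top X+(1-\mu)V-M(\mu_0-M)_+(\rho^2T+V).
$$

**The limit $M\to\infty$.** Let $e_\rho=(\beta-\theta)^\top X+(1-(\mu_0)_+)V$. Then
$$
|e-e_\rho|\le\mu_0(V+B)\,\mathbf 1\{\mu_0>M\}\le\frac{|B|(V+|B|)}{\rho^2T}\,\mathbf 1\{\mu_0>M\}.
$$
The pair $(B,V)$ has finite fourth moments and is independent of $T$. Also $\mathbb E[T^{-2}]<\infty$, because $N>2$. By dominated convergence, $e\to e_\rho$ in $L^2$.

**The limit $\rho\to\infty$.** We have $\mu_0\to n/T$ pointwise, and
$$
|1-(\mu_0)_+|\le|1-\mu_0|\le\frac{|T-n+a^\top X/\rho^2|}T . \tag{10}
$$
For $\rho\ge1$, the right side is at most $(|T-n|+|\nu^\top X|+|\beta^\top X|)/T$. By dominated convergence, $e_\rho\to(\beta-\theta)^\top X+(1-n/T)V$ in $L^2$. Since $X$ is centered,
$$
\mathrm{OPT}_{\rm hinge}\le(\beta-\theta)^\top\Sigma(\beta-\theta)+\mathbb E[(1-n/T)^2]\;\mathbb E[V^2].
$$

Finally, $\alpha T$ is Gamma distributed with shape $N$ and rate $1$. Therefore
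$$
\mathbb E[(1-n/T)^2]=1-\frac{2N}{N-1}+\frac{N^2}{(N-1)(N-2)}=\frac{N+2}{(N-1)(N-2)} .
$$
Independence of the $\xi_j$ gives $\mathbb E[V^2]=(\beta^\top K\beta)^2+\alpha^{-1}\sum_j\kappa_j^2\beta_j^4$. ∎

### B.5 Proof of Corollary 1 and details for Example 1

The upper bound is Theorem 1, which also shows that $\mathrm{OPT}>0$ when $\theta\ne0$.

For the lower bound, take $\theta=(1,0,\dots,0)$ and $\kappa_j=1$. By (2) and Lemma A.1(1),
$$
\mathrm{OPT}_{\rm lin}\ge\min_{t\in\mathbb R}\Big\{\frac{(t-1)^2}\chi+\frac{t^4}\alpha\Big\}\ge\min\Big\{\frac1{4\chi},\frac1{16\alpha}\Big\}.
$$
If $N=\alpha(d-1)\ge4$, then Theorem 2 with $\beta=\theta$ gives $\mathrm{OPT}\le4(1+1/\alpha)/N$. The ratio is then at least $cd$. If $N<4$, then $d$ is bounded in terms of $\alpha$, and the ratio is at least $1\ge cd$. ∎

For Example 1, take $\rho=1$, so that $\|a\|_2^2=d$. For $N\ge4$, inequality (10) gives
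$$
\mathbb E[e_\rho^2]\le\Big(1+\frac1\alpha\Big)\Big(\mathbb E[(1-n/T)^2]+\chi d\,\mathbb E[T^{-2}]\Big)=O(1/d).
$$
An omitted feature moves by $\mu\xi_j$, and the total cost of these moves is $\mu^2T/2$. As $d\to\infty$, both $\mu$ and $T/d$ tend to $1$ in probability.

### B.6 Proof of Theorem 3

The upper bound is Theorem 2 with $\beta=\theta$.

For the lower bound, let $J=\operatorname{supp}(\theta)$, $S=\theta^\top K\theta$, and $r_0=S/\sqrt d$. The claimed value is $(1+o(1))\,\mathbb E[(\theta^\top\Gamma\theta)^2]/(\alpha d)$, which is of order $r_0^2$. It therefore suffices to consider sequences of rules with $\mathcal R(f)=O(r_0^2)$.

**Displacements.** Choose $A=A_d\to\infty$ so slowly that (5) still holds after multiplying its left side by $A^2$. For large $d$, Lemma B.1 then applies with $\tau=Ar_0$ and $L=A\sqrt k$. By Lemma A.1(1) and a union bound, $\mathbb P(\max_{j\in J}|\partial_jW|>L)\le\chi/A^2$. Hence $|e|+Q_J\le9Akr_0$ with probability tending to $1$. Setting $\eta=A^2k/\sqrt d$, we obtain
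$$
\frac{|e|+Q_J}\eta=o_{\mathbb P}(S),\qquad\eta\|K\theta\|_2\to0,\qquad\eta\sqrt d\to\infty . \tag{11}
$$

**Two scales.** Let $\bar\xi=d^{-1}\sum_j\xi_j$ and $\hat\xi=\xi/\bar\xi$. For independent Gamma variables with a common rate, the sum is independent of the normalized vector (see Lukacs, 1955). So $\bar\xi$ and $\hat\xi$ are independent. Since $\mathbb E\bar\xi=1$, it follows that $\mathbb E[\hat\xi_j^{\,p}]\le\mathbb E[\xi_j^p]$ for $p\ge1$.

Let $\bar\xi'$ be an independent copy of $\bar\xi$, and put
$$
\gamma=\bar\xi\,K\hat\xi,\qquad\gamma'=\bar\xi'K\hat\xi,\qquad v_j=\kappa_j\hat\xi_j\theta_j .
$$
Both $(X,\gamma)$ and $(X,\gamma')$ have the type distribution. By (11), $\eta\|v\|_2=o_{\mathbb P}(1)$.

**Shifts along $v$.** By Lemma A.1(1), there is a sequence $\delta\to0$ such that the event
$$
E=\Big\{\eta\,|v^\top\nabla W(X)|+\tfrac12\chi\eta^2\|v\|_2^2\le\delta\Big\}
$$
has probability tending to $1$. This event depends only on $(X,\hat\xi)$. On $E$, we have $e^{-W(X)}\le e^\delta e^{-W(X+tv)}$ for all $|t|\le\eta$.

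Let $t$ be any Borel function of $(\hat\xi,\bar\xi,\bar\xi')$ with $|t|\le\eta$. Integrating first over $X$ gives
$$
\mathbb E[\mathbf 1_E\,g(X+tv,\gamma)]\le e^\delta\,\mathbb E\,g(X,\gamma)\qquad\text{for all Borel }g\ge0. \tag{12}
$$
The same bound holds with $\gamma'$ in place of $\gamma$.

**Applying the scale inequality.** Let $\bar\xi^-<\bar\xi^+$ be the ordered values of $\bar\xi$ and $\bar\xi'$, and let $\gamma^-,\gamma^+$ be the corresponding ability vectors. Apply Lemma B.2 at $(X,\gamma^-)$ with
$$
u=\theta/\bar\xi^-,\qquad1+\varepsilon=\bar\xi^+/\bar\xi^- .
$$
The resulting direction is the vector $v$ defined above.

We have $\bar\xi^-=1+o_{\mathbb P}(1)$, $\varepsilon=O_{\mathbb P}(d^{-1/2})=o_{\mathbb P}(\eta)$, and $\theta^\top v=O_{\mathbb P}(S)$. Hence $(\theta-u)^\top v=o_{\mathbb P}(S)$. Next, $|z|\le|e|+Q_J/\bar\xi^-$. Combining (11) with (12), at $t=\eta$ and at $t=-\min\{\varepsilon,\eta\}$, shows that $z(\omega_\eta)/\eta$ and $z(\omega_0')/\eta$ are $o_{\mathbb P}(S)$. The right side of (7) therefore equals
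$$
|\bar\xi-\bar\xi'|\,\theta^\top v+o_{\mathbb P}(r_0).
$$

For the left side, define $\bar e(\tilde\gamma)=\eta^{-1}\int_0^\eta e(X+tv,\tilde\gamma)\,dt$. When $\varepsilon\le\eta$, the left side of (7) differs from $\bar e(\gamma^+)-\bar e(\gamma^-)$ only through integrals over $[-\varepsilon,0]$ and $[\eta-\varepsilon,\eta]$. By Cauchy–Schwarz and (12), this difference is at most
$$
\sqrt{\frac{2\varepsilon}\eta}\,\Big(\frac1\eta\int_{-\eta}^\eta e(X+tv,\gamma^+)^2dt\Big)^{1/2}=o_{\mathbb P}(r_0).
$$
We conclude that
$$
|\bar e(\gamma)-\bar e(\gamma')|\ \ge\ |\bar\xi-\bar\xi'|\,\theta^\top v-o_{\mathbb P}(r_0). \tag{13}
$$

**Second moments.** The variables $\sqrt d\,|\bar\xi-\bar\xi'|$ and $\theta^\top v/S$ are independent. Both have bounded fourth moments, the latter because it is a convex combination of the $\hat\xi_j$. The squares of their products are therefore uniformly integrable. Since $\mathbb P(E)\to1$ and $\operatorname{Var}(\bar\xi)=1/(\alpha d)$, inequality (13) implies
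$$
\mathbb E\big[\mathbf 1_E(\bar e(\gamma)-\bar e(\gamma'))^2\big]\ge\frac2{\alpha d}\,\mathbb E[(\theta^\top v)^2]-o(r_0^2).
$$
Given $(X,\hat\xi)$, the variables $\bar e(\gamma)$ and $\bar e(\gamma')$ are independent and identically distributed. The left side is therefore at most $2\,\mathbb E[\mathbf 1_E\,\bar e(\gamma)^2]$. By Jensen's inequality and (12), this is at most $2e^\delta\mathcal R(f)$.

Finally, $\theta^\top\Gamma\theta=\bar\xi\,\theta^\top v$, so $\mathbb E[(\theta^\top v)^2]=\mathbb E[(\theta^\top\Gamma\theta)^2]/(1+1/(\alpha d))$. Combining these bounds gives
$$
\mathcal R(f)\ge\frac{1-o(1)}{\alpha d}\,\mathbb E[(\theta^\top\Gamma\theta)^2].\qquad\blacksquare
$$

### B.7 Details for Example 2

With its best intercept, a linear rule has error
$$
(\beta-\theta)^\top\Sigma(\beta-\theta)+\operatorname{Var}(G)\,(\beta^\top K\beta)^2 .
$$
This function is continuous, coercive, and never zero, so $\mathrm{OPT}_{\rm lin}>0$.

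To show that $\mathrm{OPT}=0$, apply $K^{-1/2}$ and then a rotation. In the new coordinates, the cost is $\|x-X\|_2^2/(2G)$ and the target is $\theta_1X_1$. Fix $B>0$, $A>1$, and $\rho>AB$. For $|t|\le B$, let
$$
x(t)=\Big(At,\ \sqrt{\rho^2-(A^2-A)t^2},\ 0,\dots,0\Big).
$$
Set $f(x(t))=\theta_1t$ and reject every other report. Best responses exist by compactness, and we select the one with the smallest $t$.

We have $\|x(t)\|_2^2=\rho^2+At^2$. Up to terms that do not depend on $t$, the agent's utility multiplied by $G$ is
$$
G\theta_1t+A\big(tX_1-t^2/2\big)+X_2\big(x_2(t)-\rho\big).
$$
As $\rho\to\infty$, the last term tends to zero uniformly in $t$. The chosen $t$ therefore converges to the projection of $X_1+G\theta_1/A$ onto $[-B,B]$. Now let $\rho\to\infty$, then $A\to\infty$, and then $B\to\infty$. By dominated convergence at each step, the error tends to zero. ∎
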